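# Nonsymmetric Kernel Networks with $l^q$-Norm Regularization under Arbitrary Marginal Distributions

Claude

*Autonomous unpublished manuscript*

We ask which general kernels make the $l^q$-regularized kernel network consistent for every marginal distribution. In dimension at least two, all Gram determinants of such a kernel, or of its negative, must have the same sign. Conversely, every matrix with positive principal minors is a Gram matrix of a kernel whose network attains the minimax Sobolev rate uniformly over all marginals. The results apply to radial kernels whose width depends on the centre. For Gaussians and multiquadrics, every nonconstant continuous width produces a singular interpolation matrix and destroys universal consistency. Narrow Matérn kernels with smoothly varying width keep the minimax rate.

## 1. Introduction

Regression learning estimates a conditional mean from finitely many observations. Let $\mathcal X\subset\mathbb R^n$ be compact, and let $\rho$ be a probability distribution on $\mathcal X\times\mathbb R$ with marginal $\rho_{\mathcal X}$ and regression function $f_\rho(x)=\mathbb E(y\mid x)$. For an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$, put $\mathcal E_{\mathbf z}(f)=\frac1m\sum_i(f(x_i)-y_i)^2$.

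A *general kernel* is a continuous function $K:\mathcal X\times\mathcal X\to\mathbb R$, which need not be symmetric. Write $f_\alpha=\sum_i\alpha_iK(\cdot,x_i)$. For $1\le q\le2$, the coefficient based kernel network is $f_{\mathbf z}=f_{\alpha_{\mathbf z}}$, where

$$\alpha_{\mathbf z}\in\arg\min_{\alpha\in\mathbb R^m}\big\{\mathcal E_{\mathbf z}(f_\alpha)+\eta\|\alpha\|_{q,m}^q\big\},\qquad \|\alpha\|_{q,m}^q=m^{q-1}\sum_{i=1}^m|\alpha_i|^q. \tag{1}$$

The framework for analysing (1) was set up in [2]. For $q=1$, rates were obtained in [3, 4] under regularity conditions on $\mathcal X$ and $\rho_{\mathcal X}$, and a sharper capacity estimate was given in [5]. The case $q=2$ was treated in [6–8]. For Gaussians of a common width, almost optimal rates are known for every $q$ [9].

Qu and Sun [1] used the stepping stone technique of [10] to remove the regularity conditions. Their stated motivation is that the marginal should not bear directly on consistency. However, their source condition on $f_\rho$ involves an integral operator built from $\rho_{\mathcal X}$, so the marginal remains in the hypothesis. This suggests a question: *for which general kernels is the marginal really irrelevant?*

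The question is tied to the invertibility of interpolation matrices. For symmetric radial kernels, Micchelli [11] gave the classical sufficient conditions. The most common nonsymmetric kernels assign a different width to each centre [12]. Particular choices of widths are known to give singular matrices, and sufficient conditions for a given set of centres appear in [13]. For related schemes, singular configurations have been found numerically [14], and random configurations have been proved nonsingular [15].

We show that the answer is governed by the signs of Gram determinants. We also obtain optimal rates, with no condition on the marginal, for kernels that are far from positive definite. The necessity argument uses Mairhuber's idea of exchanging points [16]. The construction combines the sign criterion of Gale and Nikaidô [17] with the use of multiplied test functions, as in T-coercivity [18].

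## 2. Assumptions and Main Results

Throughout, $\mathcal X$ is the closure of a bounded connected open set $\Omega\subset\mathbb R^n$, with $n\ge2$, and $|y|\le M$ almost surely. The minimizer in (1) is chosen measurably. We write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_{\mathcal X}}$ and $\pi_M$ for truncation to $[-M,M]$. Our upper bounds concern $\pi_Mf_{\mathbf z}$. The inconsistency results hold with or without truncation.

For a nonempty finite set $F\subset\mathcal X$, the Gram matrix is $K[F]=(K(x,t))_{x,t\in F}$. A *P-matrix* is a real matrix whose principal minors are all positive.

**Definition 1.** The kernel $K$ is *universally consistent* if there are $\eta=\eta_m>0$ such that $\mathbb E\|\pi_Mf_{\mathbf z}-f_\rho\|_\rho^2\to0$ for every $\rho$. It is of *type P* if all its Gram determinants are positive, and of *type N* if they are all negative.

Let $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, and let $\|f\|_\nu=\|\langle D\rangle^\nu f\|_{L^2(\mathbb R^n)}$ be the norm of $H^\nu$. For a signed measure $\mu$, put $K^*\mu(t)=\int K(x,t)\,d\mu(x)$. Let $B_R$ be the set of finite sums $\sum\alpha_iK(\cdot,t_i)$ with $t_i\in\mathcal X$ and $\sum|\alpha_i|\le R$. Covering numbers in the uniform norm are denoted by $\mathcal N$.

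**Definition 2.** Let $\nu>n/2$. The kernel $K$ is *stable of order $\nu$* if there are $c_0,C_0>0$ such that

$$\int|K^*\mu|\,d|\mu|\ge c_0\|\mu\|_{-\nu}^2\quad\text{for every finitely supported }\mu\text{ on }\mathcal X, \tag{2}$$

$$\log\mathcal N(B_1,\epsilon)\le C_0\epsilon^{-n/(2\nu)}\quad\text{for every }\epsilon>0. \tag{3}$$

Neither condition involves $\rho_{\mathcal X}$. Because of the absolute values in (2), the quadratic form of $K$ may be indefinite.

**Theorem 3.** *Let $K$ be stable of order $\nu$, let $1\le q\le2$, and take $\eta=m^{-(2+q)\nu/(2\nu+n)}$. Then, for every $\rho$ and every $f\in H^\nu$,*

$$\mathbb E\|\pi_Mf_{\mathbf z}-f_\rho\|_\rho^2\le4\|f-f_\rho\|_\rho^2+C(1+\|f\|_\nu^2)\,m^{-2\nu/(2\nu+n)}, \tag{4}$$

*where $C$ is independent of $m$, $\rho$ and $f$. In particular, $K$ is universally consistent.*

On a ball of $H^\nu$, this is the minimax rate already for the uniform marginal; see [19].

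**Theorem 4.**

*(a) If $K$ is universally consistent for some $q\in[1,2]$, then $K$ or $-K$ is of type P or of type N.*

*(b) Let $A$ be a $k\times k$ P-matrix, let $F\subset\mathcal X$ have $k$ points, and let $\nu>n/2$. There is a stable kernel $K$ of order $\nu$ with $K[F]=A$. It belongs to $C^s$ for every $s<2\nu-n$.*

We do not determine which matrices occur in type N. That type is excluded, and the sign is fixed, as soon as there is one pair $a,b\in\mathcal X$ with

$$K(a,a)>0,\qquad K(a,b)K(b,a)<K(a,a)K(b,b). \tag{5}$$

Condition (5) is expected of any measure of similarity. Under it, the universally consistent kernels are determined up to approximation.

**Corollary 5.** *For a general kernel satisfying (5), the following are equivalent.*

*(i) All Gram determinants of $K$ are nonnegative.*

*(ii) For every $\epsilon>0$, there are a universally consistent kernel $K'$ and a closed set $E\subset\mathcal X$ such that $\operatorname{vol}(\mathcal X\setminus E)<\epsilon$ and $|K-K'|<\epsilon$ on $E\times E$.*

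*In (ii), $K'$ can be taken stable of any order $\nu>n/2$, with $\|K'\|_\infty\le\|K\|_\infty+\epsilon$.*

A symmetric kernel of type P is positive definite. Without symmetry, nothing similar holds. Let $\Pi$ be the $3\times3$ cyclic shift. The principal minors of $I+3\Pi$ equal $1$ or $28$. Rescale its rows and columns by nonzero numbers to obtain $(a_{ij})$. If the symmetric part were semidefinite, then $|a_{i,i+1}|\le2|a_{ii}a_{i+1,i+1}|^{1/2}$, with indices modulo $3$. Multiplying these inequalities gives $27\le8$.

Now apply Theorem 4(b) to a direct sum of $N$ such blocks. The resulting kernel satisfies (4). Yet for all nonvanishing $u,v$, the symmetric part of $u(x)K(x,t)v(t)$ has at least $N$ eigenvalues of each sign on $F$.

Our last result concerns variable widths. Let $G$ be the Matérn function with Fourier transform $\langle\xi\rangle^{-2\nu}$, where $\nu>n/2$.

**Theorem 6.**

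*(a) Let $\sigma:\mathcal X\to(0,\infty)$ be continuous, and let*

$$K(x,t)=\exp\Big(-\frac{|x-t|^2}{\sigma(t)^2}\Big)\quad\text{or}\quad K(x,t)=\Big(1+\frac{|x-t|^2}{\sigma(t)^2}\Big)^{\gamma}, \tag{6}$$

*where $\gamma\in\mathbb R\setminus\{0,1,2,\dots\}$. Every closed ball in $\mathcal X$ on which $\sigma$ is not constant contains a finite set $F$ with $\det K[F]=0$. Hence $K$ is not universally consistent if $\sigma$ is nonconstant.*

*(b) Let $\sigma\in C^\infty(\mathbb R^n)$ be positive. For all sufficiently small $h>0$, the kernel $G\big((x-t)/(h\sigma(t))\big)$ is stable of order $\nu$. In particular, all its Gram matrices are nonsingular and (4) holds.*

With constant width, the Gaussian and the kernels in (6) with $\gamma<1$ have no singular Gram matrices [11]. By (a), an arbitrarily small variation of the width destroys this property. The assumption $n\ge2$ is needed. On $[1,2]$, the kernel $\exp(-(x-t)^2/t)$ is a rescaling of the strictly totally positive kernel $\exp(-x^2/t)$.

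## 3. Signs of Gram Determinants

**Lemma 7.** *Suppose that $\det K[F]=0$. There is a distribution $\rho$ with smooth $f_\rho$ such that, for every choice of $\eta$, even one depending on the sample, both $\|f_{\mathbf z}-f_\rho\|_\rho$ and $\|\pi_Mf_{\mathbf z}-f_\rho\|_\rho$ tend almost surely to $\|f_\rho\|_\rho>0$.*

*Proof.* Choose a smooth $f$ with $|f|\le M$ whose restriction to $F$ is a nonzero left null vector of $K[F]$. Let $\rho_{\mathcal X}$ be uniform on $F$, and let $y=f(x)$. Then every $f_\alpha$ is orthogonal to $f$ in $L^2_{\rho_{\mathcal X}}$.

We have $\mathcal E_{\mathbf z}(f_{\mathbf z})\le\mathcal E_{\mathbf z}(0)$, and the empirical frequencies tend almost surely to $1/|F|$. Therefore

$$\|f_{\mathbf z}\|_\rho^2+\|f\|_\rho^2=\|f_{\mathbf z}-f\|_\rho^2\le(1+o(1))\|f\|_\rho^2.$$

Thus $f_{\mathbf z}\to0$ on $F$. $\square$

**Proposition 8.** *If all Gram matrices of $K$ are nonsingular, then $K$ or $-K$ is of type P or of type N. A kernel of type N is negative everywhere.*

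*Proof.* Since $n\ge2$, the space of $k$ distinct points in $\Omega$ is connected. By continuity, all Gram determinants of size $k$ on $\mathcal X$ have a common sign $e_k$. We claim that $e_{k+1}=e_{k+3}$ for $k\ge0$.

Fix a set $F$ of $k$ points, and form the Schur complement

$$L_0(x,t)=K(x,t)-K(x,F)K[F]^{-1}K(F,t),\qquad x,t\in\Omega\setminus F.$$

For $k=0$, take $L_0=K$ and $\det K[F]=1$. We have $\det L_0[E]=\det K[F\cup E]/\det K[F]$. Hence $L(x,t)=L_0(x,t)/L_0(x,x)$ is well defined and has unit diagonal. Its Gram determinants of size three have the sign $e_{k+1}e_{k+3}$.

Choose an open ball $U\subset\Omega\setminus F$ with $L>0$ on $U\times U$. Put $a(x,t)=\sqrt{L(x,t)L(t,x)}$ there. For $x\ne t$, the determinant $1-a(x,t)^2$ is nonzero and has constant sign.

Fix distinct $x_0,y_0\in U$. By the intermediate value theorem, every small circle about $y_0$ has antipodal points $y,y'$ with $a(x_0,y)=a(x_0,y')$. Call this value $a$, and put $c=a(y,y')$. The two terms of $\det L[\{x_0,y,y'\}]$ that come from $3$-cycles are positive, with product $a^4c^2$. Their sum is therefore at least $2a^2c$, and

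$$\det L[\{x_0,y,y'\}]\ge1-2a^2-c^2+2a^2c=(1-c)(1+c-2a^2). \tag{7}$$

As the circle shrinks, the last factor tends to $2(1-a(x_0,y_0)^2)$, which has the sign of $1-c$. So (7) is positive for small circles, and the claim follows.

Replacing $K$ by $-K$ changes exactly the signs $e_k$ with $k$ odd. We can thus make all $e_k$ equal. In type N, we have $K(x,x)<0$ and $K(x,t)K(t,x)>K(x,x)K(t,t)>0$ for $x\ne t$. So $K$ never vanishes, and it is negative by connectedness. $\square$

*Proof of Theorem 4(a).* Combine Lemma 7 and Proposition 8. $\square$

The next lemma gives a way to rule out both types.

**Lemma 9.** *Suppose that $\mu=\sum_{j=1}^kv_j\delta_{t_j}$, with distinct $t_j$, has weights of both signs and $v_jK^*\mu(t_j)<0$ for all $j$. Then $K$ is of neither type P nor type N.*

*Proof.* Let $A$ be the Gram matrix of the $t_j$. Then $A^Tv=-\Delta v$ for a positive diagonal matrix $\Delta$. Hence $1$ is a root of the monic polynomial $\det(sI+\Delta^{-1}A^T)$.

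In type P, all its coefficients are positive, which is impossible. In type N, all coefficients except the leading one are negative, so $1$ is its only positive root. It is then the Perron root of the positive matrix $-\Delta^{-1}A^T$. The eigenvector $v$ must have one sign, a contradiction. $\square$

## 4. Error Bounds for Stable Kernels

Following [1, 10], we compare (1) with an $l^2$ network, using $\|\alpha\|_{1,m}\le\|\alpha\|_{q,m}\le\|\alpha\|_{2,m}$. Here the $l^2$ network is fitted to noiseless values, and (2) bounds its error for every set of inputs.

**Lemma 10.** *Assume (2). For all $x_1,\dots,x_m\in\mathcal X$, $f\in H^\nu$ and $\varepsilon>0$,*

$$J:=\min_\alpha\Big\{\frac1m\sum_i(f_\alpha(x_i)-f(x_i))^2+\varepsilon^2\|\alpha\|_{2,m}^2\Big\}\le\frac{\varepsilon\|f\|_\nu^2}{2c_0}. \tag{8}$$

*Proof.* Let $\alpha^*$ be the minimizer. Put $r_i=f(x_i)-f_{\alpha^*}(x_i)$ and $\mu=\frac1m\sum r_i\delta_{x_i}$. The normal equations are $K^*\mu(x_j)=\varepsilon^2m\alpha_j^*$. They give

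$$J=\int f\,d\mu\le\|f\|_\nu\|\mu\|_{-\nu}.$$

Together with (2), they also give

$$c_0\|\mu\|_{-\nu}^2\le\varepsilon^2\sum_j|r_j\alpha_j^*|\le\varepsilon J/2.$$

These two inequalities imply (8). $\square$

We use the following concentration inequality from [20]; see also [1, Lemma 4].

**Lemma 11.** *Let $\mathcal F$ be a class of functions with $\|g\|_\infty\le b$ and $\mathbb Eg^2\le b\,\mathbb Eg$. Suppose that $\log\mathcal N(\mathcal F,\epsilon)\le a\epsilon^{-p}$ for all $\epsilon>0$, where $0<p<2$. With confidence $1-\delta$, every $g\in\mathcal F$ satisfies*

$$\mathbb Eg-\frac2m\sum_ig(x_i,y_i)\le C_{b,p}\Big(\Big(\frac am\Big)^{2/(2+p)}+\frac{\log(2/\delta)}m\Big).$$

*Proof of Theorem 3.* Put $p=n/(2\nu)<1$ and $\varepsilon=m^{-1/(1+p)}$, so that $\eta=\varepsilon^{1+q/2}$. For $u\in B_R$, let

$$g_u=(\pi_Mu(x)-y)^2-(f_\rho(x)-y)^2.$$

Then $\mathbb Eg_u=\|\pi_Mu-f_\rho\|_\rho^2$. By (3), Lemma 11 applies with $b=16M^2$ and $a=CR^p$.

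Use it with $R_j=2^j\varepsilon^{-1/2}$ and $\delta_j=2^{-j-1}\delta$ for $j\ge0$. We have $(R_j^p/m)^{2/(2+p)}\le2^{2j/3}\varepsilon$ and $1/m\le\varepsilon$. Thus, with confidence $1-\delta$,

$$\mathbb Eg_u-\frac2m\sum_ig_u(x_i,y_i)\le C\varepsilon\big(2^{2j/3}+\log(2/\delta)\big)\quad\text{for all }j\text{ and all }u\in B_{R_j}. \tag{9}$$

Take the least $j$ with $\|\alpha_{\mathbf z}\|_{q,m}\le R_j$. Then $f_{\mathbf z}\in B_{R_j}$. If $j\ge1$, we also have $2\eta\|\alpha_{\mathbf z}\|_{q,m}^q\ge2^j\varepsilon$. Since $C2^{2j/3}-2^j$ is bounded above, the right side of (9) is at most $2\eta\|\alpha_{\mathbf z}\|_{q,m}^q+C'\varepsilon\log(2/\delta)$. Truncation does not increase $\mathcal E_{\mathbf z}$, so integrating this tail bound gives

$$\mathbb E\|\pi_Mf_{\mathbf z}-f_\rho\|_\rho^2\le C\varepsilon+2\,\mathbb E\big[\mathcal E_{\mathbf z}(f_{\mathbf z})+\eta\|\alpha_{\mathbf z}\|_{q,m}^q-\mathcal E_{\mathbf z}(f_\rho)\big]. \tag{10}$$

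By (1), we may replace $\alpha_{\mathbf z}$ on the right by the vector $\alpha^*$ of Lemma 10. This vector depends only on the inputs. Hence

$$\mathbb E[\mathcal E_{\mathbf z}(f_{\alpha^*})-\mathcal E_{\mathbf z}(f_\rho)]=\mathbb E\,\frac1m\sum_i(f_{\alpha^*}(x_i)-f_\rho(x_i))^2\le2\|f-f_\rho\|_\rho^2+\frac{\varepsilon\|f\|_\nu^2}{c_0}.$$

Also, (8) gives $\eta\|\alpha^*\|_{q,m}^q\le C\varepsilon\|f\|_\nu^q$. This proves (4). Universal consistency follows because $H^\nu$ is dense in every $L^2_{\rho_{\mathcal X}}$. $\square$

## 5. Construction of Stable Kernels

We need two standard facts. First, the entropy numbers of the embedding $B^s_{1,\infty}\to C$ on a ball are $O(j^{-s/n})$ when $s>n$ [21, Section 3.3]. We have $G=\langle D\rangle^{-2\nu}\delta_0\in B^{2\nu}_{1,\infty}$. Translations, and dilations in a compact range, keep this norm bounded. Thus (3) holds for all kernels constructed in this section. Also, $G\in C^s$ for $s<2\nu-n$.

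The second fact is the semiclassical Gårding inequality.

**Lemma 12.** *Let $a(t,\xi)$ be real, smooth and even in $\xi$. Suppose that $a\ge c\langle\xi\rangle^{-2\nu}$ with $c>0$, and that $|\partial^\alpha a|\le C_\alpha\langle\xi\rangle^{-2\nu}$ for every multi-index $\alpha$. Put*

$$a(t,hD)\mu=(2\pi)^{-n}\int e^{it\cdot\xi}a(t,h\xi)\hat\mu(\xi)\,d\xi.$$

*For all sufficiently small $h>0$, every finite signed measure $\mu$ satisfies $\int a(t,hD)\mu\;d\mu(t)\ge\frac c2\|\mu\|_{-\nu}^2$.*

*Proof.* Let $\Lambda=\langle hD\rangle^\nu$. By the symbol calculus [22, Chapter 4], $\Lambda a(t,hD)\Lambda$ differs by $O(h)$ in $L^2$ operator norm from the Weyl quantization of $a\langle\xi\rangle^{2\nu}$. This symbol is bounded with all its derivatives and is at least $c$. By the Gårding inequality in the same chapter, its quantization is at least $3c/4$ for small $h$. Apply this to $\Lambda^{-1}\mu\in L^2$, whose norm is at least $\|\mu\|_{-\nu}$ when $h\le1$. $\square$

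Write $G_h(x,t)=G((x-t)/h)/G(0)$, so that $|G_h|\le1$.

**Proposition 13.** *Let $A$ be a $k\times k$ P-matrix, and let $u_1,\dots,u_k\in C_c^\infty(\mathbb R^n)$ have disjoint supports. There are a neighbourhood $\mathcal U$ of $A$ and $h_0>0$ such that*

$$K(x,t)=\sum_{i,j}A'_{ij}u_i(x)u_j(t)+\delta\,G_h(x,t) \tag{11}$$

*is stable of order $\nu$ whenever $A'\in\mathcal U$, $0<h\le h_0$ and $\delta>0$.*

*Proof.* A P-matrix reverses the sign of no nonzero vector [17]. Applied to $A^T$, this says that $\max_jv_j(A^Tv)_j>0$ for $v\ne0$. By compactness of the unit sphere, there are $\epsilon>0$ and a neighbourhood $\mathcal U$ such that

$$\max_jv_j(A'^Tv)_j+\epsilon\,v^TA'v\ge0\qquad(v\in\mathbb R^k,\ A'\in\mathcal U). \tag{12}$$

Choose $\chi_j\in C_c^\infty$ with values in $[0,1]$, equal to $1$ on $\operatorname{supp}u_j$ and to $0$ on the other supports. Choose $h_0$ so that Lemma 12 applies to all $k$ symbols $(\epsilon+\chi_j(t))\langle\xi\rangle^{-2\nu}$.

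Given $\mu$, put $v_i=\int u_i\,d\mu$, and let $j$ attain the maximum in (12). Then

$$\begin{aligned}(1+\epsilon)\int|K^*\mu|\,d|\mu|&\ge\int(\epsilon+\chi_j)K^*\mu\,d\mu\\
&=v_j(A'^Tv)_j+\epsilon\,v^TA'v+\delta\int(\epsilon+\chi_j)G_h^*\mu\,d\mu\\
&\ge\frac{\delta\epsilon h^n}{2G(0)}\|\mu\|_{-\nu}^2.\end{aligned}$$

This is (2). $\square$

*Proof of Theorem 4(b).* Choose $\delta>0$ so that $A-\delta I$ is a P-matrix. Take bumps $u_i$ with disjoint supports, with $u_i=1$ at the $i$th point of $F$. As $h\to0$, the matrix $A'=A-\delta G_h[F]$ tends to $A-\delta I$. For small $h$, the kernel (11) is therefore stable, and $K[F]=A$. $\square$

*Proof of Corollary 5.* Assume (i). Take a fine cubical grid and shrink its closed cubes slightly. Their nonempty intersections $E_1,\dots,E_k$ with $\mathcal X$ are disjoint. We can arrange that their union $E$ misses volume less than $\epsilon$, and that $K$ oscillates by less than $\epsilon/3$ on each $E_i\times E_j$.

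Let $F$ consist of one point from each $E_i$. By (i), $K[F]+(\epsilon/3)I$ is a P-matrix. Use it in (11), with $\delta=\epsilon/3$, $0\le u_i\le1$ and $u_i=1$ on $E_i$. For small $h$, the resulting kernel has all the required properties.

Conversely, assume (ii), and suppose that $\det K[F]<0$. This inequality and (5) persist under small changes of the points and of the kernel values. For small $\epsilon$, the set $E$ meets the relevant neighbourhoods. So $K'$ satisfies (5) and has a negative Gram determinant, contrary to Theorem 4(a). $\square$

*Proof of Theorem 6(b).* Modify $\sigma$ away from $\mathcal X$ so that it is constant outside a compact set. Then $K^*\mu=h^na(t,hD)\mu$, where

$$a(t,\xi)=\sigma(t)^n\big(1+\sigma(t)^2|\xi|^2\big)^{-\nu}.$$

Lemma 12 gives (2). $\square$

## 6. Gaussians and Multiquadrics with Variable Width

We construct the measures required by Lemma 9 on a small circle. Identify its plane with $\mathbb C$, and write it as $x(\theta)=x_0+re^{i\theta}$. With $\sigma=\sigma(x(\theta))$, define a function $b$ and a small positive number $\lambda=\lambda(\theta)$ by

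$$\begin{aligned}&b(\zeta)=e^\zeta,&&\lambda=r^2/\sigma^2&&\text{for the Gaussian},\\
&b(\zeta)=(1-\zeta)^\gamma,&&\lambda+1/\lambda=2+\sigma^2/r^2&&\text{for the second kernel in (6)}.\end{aligned}$$

In both cases, as $r\to0$,

$$\lambda=O(r^2),\qquad 1/\lambda=\sigma^2/r^2+O(1). \tag{13}$$

Assume that $\lambda<1/4$. Direct substitution gives, with a positive factor $\omega(\theta)$,

$$K(x(\vartheta),x(\theta))=\omega(\theta)\big|b(\lambda e^{i(\theta-\vartheta)})\big|^2=\omega(\theta)\sum_{k\in\mathbb Z}c_{|k|}(\theta)e^{ik(\theta-\vartheta)}. \tag{14}$$

Here $c_k=\lambda^k\sum_jb_jb_{j+k}\lambda^{2j}$, where $b_k$ are the Taylor coefficients of $b$.

The ratio $\kappa_k=b_{k+1}/b_k$ equals $1/(k+1)$ or $(k-\gamma)/(k+1)$. It is eventually positive and tends to a limit $\kappa\in\{0,1\}$. Dominated convergence gives $c_k=b_k\lambda^k(b(\kappa\lambda^2)+o(1))$, uniformly in $\theta$. So, for large $k$, $c_k$ has the sign of $b_k$ and $|c_{k+1}|\le|c_k|/2$. For each fixed $l\in\mathbb Z$,

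$$c_{N+l}/c_N=(\kappa_N\lambda)^l(1+o(1))\qquad(N\to\infty). \tag{15}$$

Put $\psi(\theta)=\lambda(\theta)e^{i\theta}$. For a polynomial $S$, let $\bar S$ denote the polynomial with conjugate coefficients.

**Lemma 14.** *Let $P,S$ be polynomials with $P(0)=S(0)=1$. Suppose that $P$ has no zero in $|\zeta|\le1$ and that $S$ has no zero in $|\zeta|\le\max(1/\lambda)$. Suppose also that the real part of*

$$\Phi(\theta)=P(e^{i\theta})\,\frac{S(1/\psi)\,\bar S(\kappa\psi)}{P(\kappa\psi)} \tag{16}$$

*has a constant sign $e\in\{\pm1\}$. For all large $N$, there is a measure $\mu=\sum v_j\delta_{t_j}$ on $2N$ points of the circle, with alternating weights, such that every $v_jK^*\mu(t_j)$ has the sign $e\operatorname{sgn}b_N$.*

*Proof.* Let $\arg P$ be the continuous argument on the closed unit disc that vanishes at $0$. Consider

$$T(\theta)=\operatorname{Im}\big(e^{iN\theta}\overline{P(e^{i\theta})}\big)=|P(e^{i\theta})|\sin\big(N\theta-\arg P(e^{i\theta})\big).$$

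For large $N$, it has exactly $2N$ zeros modulo $2\pi$, and they satisfy

$$N\theta_j-\arg P(e^{i\theta_j})=j\pi,\qquad T'(\theta_j)=(-1)^j|P(e^{i\theta_j})|\,(N+O(1)). \tag{17}$$

The trigonometric divided difference $\mu_N=\sum_j\delta_{\theta_j}/(2T'(\theta_j))$ thus has alternating weights and total variation bounded in $N$.

Its Fourier coefficient $\hat\mu_N(k)=\int e^{-ik\theta}d\mu_N$ is the sum of the residues at the points $e^{i\theta_j}$ of

$$\frac{\zeta^{N-k-1}}{\zeta^{2N}\bar P(1/\zeta)-P(\zeta)}.$$

The denominator has degree $2N$, so these points are all its zeros. For $k\ge0$, there is no residue at infinity, and the sum is minus the residue at $0$. It follows that $\hat\mu_N(k)=0$ for $|k|<N$. It also follows that $\hat\mu_N(N+l)$ is the $l$th Taylor coefficient of $1/P$ for $0\le l<2N-\deg P$.

Let $\mu$ be the measure $|S(\kappa_Ne^{-i\theta})|^2\mu_N$, placed at the points $t_j=x(\theta_j)$. Its weights have the signs $(-1)^j$. Write $S=\sum_as_a\zeta^a$. For $N>\deg S$, (14) gives

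$$\frac{K^*\mu(x(\theta))}{2\omega c_N}=\operatorname{Re}\Big[e^{iN\theta}\sum_{a,a'}\sum_{l\ge0}s_a\bar s_{a'}\,\kappa_N^{a+a'}\,\hat\mu_N(N+l)\,\frac{c_{N+l-a+a'}}{c_N}\,e^{i(l-a+a')\theta}\Big].$$

By (15),

$$\kappa_N^{a+a'}\,\frac{c_{N+l-a+a'}}{c_N}\,e^{i(l-a+a')\theta}\longrightarrow\psi^{-a}(\kappa^2\psi)^{a'}(\kappa\psi)^l.$$

These quantities are bounded by $C2^{-l}$, uniformly in $\theta$ and large $N$. Since $\kappa^2=\kappa$, dominated convergence yields

$$\frac{K^*\mu(x(\theta))}{2\omega c_N}=\operatorname{Re}\Big[e^{iN\theta}\,\frac{S(1/\psi)\bar S(\kappa\psi)}{P(\kappa\psi)}\Big]+o(1),$$

uniformly in $\theta$. By (17), the main term at $\theta_j$ is $(-1)^j\operatorname{Re}\Phi(\theta_j)/|P(e^{i\theta_j})|$. It is bounded away from zero, which proves the lemma. $\square$

*Proof of Theorem 6(a).* We may take $\mathcal X$ to be the given ball. The choice $P=S=1$ gives $e=1$ in Lemma 14. We show that a nonconstant width also allows $e=-1$. The implied constants below are independent of $r$.

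Choose two interior points at which $\sigma$ differs, and a plane containing them. The average of $\sigma^2$ over the disc of radius $r$ about $x_0$ in this plane is a $C^1$ function of $x_0$, with gradient

$$\frac1{\pi r}\int_0^{2\pi}\sigma^2(x_0+re^{i\theta})\,e^{i\theta}\,d\theta.$$

These averages converge to $\sigma^2$ as $r\to0$. By the mean value theorem, for every small $r$ there is an $x_0$ on the segment between the two points where the gradient has modulus at least a fixed positive constant. For this circle, (13) gives

$$|I_r|\ge c/r,\qquad\text{where }I_r=\frac1{2\pi}\int_0^{2\pi}\frac{d\theta}{\psi(\theta)}. \tag{18}$$

Put $w=i\pi/I_r=O(r)$. Then $g=\pi-\operatorname{Im}(w/\psi)$ is continuous, has mean zero, and is $O(1/r)$.

Approximate $g$ uniformly by a real trigonometric polynomial of mean zero. Such a polynomial has the form $\operatorname{Im}H(e^{i\theta})$, where $H$ is a polynomial with $H(0)=0$. Taking a Taylor polynomial of $e^H$, we obtain a polynomial $P$ without zeros in the closed unit disc such that $P(0)=1$ and

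$$|\arg P(e^{i\theta})-g(\theta)|<1/10.$$

The harmonic function $\arg P$ vanishes at $0$ and is $O(1/r)$ on the disc. Since $|\psi|=O(r^2)$, the interior gradient estimate gives $\arg P(\kappa\psi)=O(r)$.

Next, let $S$ be a Taylor polynomial of $e^{w\zeta}$. Take its degree so high that, on $|\zeta|\le\max(1/\lambda)$, it has no zero and $|\arg S(\zeta)-\operatorname{Im}(w\zeta)|<1/10$. Then $|\arg\bar S(\kappa\psi)|\le1/10+O(r^3)$. Adding the arguments in (16), we find

$$|\arg\Phi-\pi|\le3/10+O(r).$$

Fix $r$ so small that $\operatorname{Re}\Phi<0$. This gives $e=-1$.

Lemma 14, applied with both values of $e$ and the same large $N$, provides a measure satisfying the hypothesis of Lemma 9 for $K$, and another for $-K$. Neither kernel is therefore of type P or type N. By Proposition 8, some Gram matrix on the ball is singular.

Finally, a nonconstant continuous function on the original connected domain is nonconstant on some ball in it. Lemma 7 completes the proof. $\square$
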